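\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp breakdown exponents for unblocked Cholesky factorization with pivoting, and the shift of Shifted CholeskyQR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The shift in Shifted CholeskyQR has to prevent a floating-point Cholesky factorization from breaking down. For an $n\times n$ matrix with unit diagonal, Demmel's classical guarantee asks for a smallest eigenvalue of about $n^2\uu$, where $\uu$ is the unit roundoff. We determine, up to constant factors, how far pivoting can lower this threshold for the standard unblocked algorithm. With no pivoting or with complete pivoting, the order $n^2\uu$ is necessary. After a random permutation, the order $n^{3/2}\uu$ suffices with high probability, even if the rounding errors are chosen by an adversary who knows the permutation. A deterministic rule based on column norms achieves the same order. No strategy does better: when $n$ is large enough and $n^{3/2}\uu$ is small enough, there is a matrix with condition number $O(1/(n^{3/2}\uu))$ on which the factorization breaks down, under rounding to nearest, in every one of the $n!$ pivot orders. Hence the exponent in Wilkinson's condition of 1968 is sharp regardless of pivoting. In the same range, if the Gram matrix is summed accurately enough, the smallest safe shift for Shifted CholeskyQR with column permutations is of order $n^{3/2}\uu$ times the largest squared column norm.
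\end{abstract}

\section{Introduction}
CholeskyQR-type algorithms compute the QR factorization of a tall matrix from its Gram matrix, using level-3 operations and few reductions \cite{Yamamoto,Fukaya}. Their range of application depends on a basic question: how close to singular can a positive definite matrix be before its floating-point Cholesky factorization breaks down? The same question arises when a multiple of the identity is added to a kernel matrix, and when positive definiteness is verified numerically \cite{RumpOgita}.

\subsection{Cholesky factorization and its properties}
Algorithm~\ref{alg:chol} is the standard unblocked factorization. Only one triangle is stored, and every operation is rounded. Pivoting means applying it to $\Pi^\top A\Pi$ for a permutation matrix $\Pi$, which may be chosen during the computation. Complete pivoting takes the largest remaining diagonal entry at each step.

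\begin{algorithm}[H]
\caption{$R=\mbox{Cholesky}(A)$}\label{alg:chol}
\begin{algorithmic}[1]
\FOR{$k=1,\dots,n$}
\STATE if $a_{kk}\le0$, report breakdown and stop,
\STATE $r_{kk}=\sqrt{a_{kk}}$, and $r_{kj}=a_{kj}/r_{kk}$ for $j>k$,
\STATE $a_{ij}\leftarrow a_{ij}-r_{ki}r_{kj}$ for $i,j>k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The version with \emph{block size} $b$ obtains $b$ rows $[R_{11}\ R_{12}]$ at a time, by factoring the leading block and substituting. It then forms $R_{12}^\top R_{12}$ and subtracts this product from the trailing matrix. Algorithm~\ref{alg:chol} is the case $b=1$. Two guarantees are classical; see \cite[Section~10.1]{Higham}. We write $\gamma_k=k\uu/(1-k\uu)$.

\begin{lemma}[The conditions of Wilkinson \cite{Wilkinson} and Demmel \cite{Demmel}]
Let $A=DHD$ be symmetric positive definite, with $D=\diag(\sqrt{a_{ii}})$. Algorithm~\ref{alg:chol} runs to completion under either of the conditions
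\begin{align}
20n^{3/2}\uu\,\kappa_2(A)&\le1,\label{eq:wilk}\\
\lmin(H)&>n\gamma_{n+1}/(1-\gamma_{n+1})\approx n(n+1)\uu.\label{eq:dem}
\end{align}
\end{lemma}

Related a priori bounds are given in \cite{Kielbasinski,RumpJeannerod}. Neither condition depends on the pivot order. This agrees with the usual advice that positive definite matrices need no pivoting.

\subsection{Shifted CholeskyQR3 and the remaining problems}
For $X\in\mathbb R^{m\times n}$, a CholeskyQR pass computes $B=X^\top X$, $R=\mbox{Cholesky}(B)$ and $Q=XR^{-1}$. Shifted CholeskyQR3 \cite{Fukaya} performs three passes and replaces $B$ by $B+sI$ in the first. Fan, Guan and Qiao \cite{FGQ} base the shift on the largest column norm,
\[
[X]_g=\max_j\norm{X_j}_2,\qquad p=[X]_g/\norm X_2 .
\]
Assuming $mn\uu\le1/64$ and $n(n+1)\uu\le1/64$, they obtain the shift and the sufficient condition
\begin{equation}\label{eq:fgq}
s=11\big(mn+n(n+1)\big)\uu[X]_g^2,\qquad
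\kappa_2(X)\le\frac1{86p\big(mn+n(n+1)\big)\uu}.
\end{equation}

The term $mn$ comes from the Gram matrix, and pairwise summation reduces it to about $n\log_2m$. The term $n(n+1)$ comes from the factorization and corresponds to \eqref{eq:dem}. Wilkinson's condition has the smaller power $n^{3/2}$, but it measures $B$ by $\norm X_2^2$, which can be $n$ times $[X]_g^2$. The viewpoint of \cite{FGQ} therefore raises two questions. Can the spectral norm be replaced by the column norm while keeping the power $n^{3/2}$? Is that power itself necessary?

Later work keeps a term of order $n^2\uu$ in its guaranteed shift \cite{LiuFasi}, or improves the Gram term under a probabilistic model \cite{GuanFan}. Smaller bounds for Cholesky factorization are known if the rounding errors are assumed to have mean zero, or if the arithmetic rounds stochastically \cite{HighamMary,CHM,Tropp}. Rounding to nearest need not satisfy such assumptions, and we make none.

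\subsection{Contributions of this work}
The answer to the first question depends on the order of the columns, and the answer to the second is yes. Throughout, $\uu\le2^{-10}$ and there is no overflow or underflow. The upper bounds assume only that an operation with exact result $x$ returns a value satisfying
\begin{equation}\label{eq:model}
|\fl(x)-x|\le\uu\min(|x|,|\fl(x)|).
\end{equation}
The lower bounds are for binary floating-point arithmetic with $\log_2(1/\uu)$ significant bits and rounding to nearest, which satisfies \eqref{eq:model}. We call this \emph{RN arithmetic}.

\begin{theorem}[Random ordering and pivoting based on columns]\label{thm:upper}
Let $A=DHD$ be symmetric positive definite, with $D=\diag(\sqrt{a_{ii}})$, and let $\Delta H=D^{-1}(\Pi R^\top R\Pi^\top-A)D^{-1}$.

(a) Let $t>0$, let $b$ be a block size with $(b+1)\uu<1$, and suppose that
\[
\lmin(H)>2\beta,\qquad \beta=\gamma_{b+1}n+\sqrt{1+t}\;n^{3/2}\uu/b .
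\]
Then all but a fraction $e^{-t}$ of the permutations $\Pi$ have the following property. For every choice of rounding errors satisfying \eqref{eq:model}, the factorization of $\Pi^\top A\Pi$ runs to completion and $\norm{\Delta H}_F\le2\beta$.

(b) Let $b=1$. At each step let $S$ be the computed trailing matrix, scaled on both sides by the corresponding part of $D^{-1}$. Pivot on any column of $S$ whose squared norm is at least $\frac12[S]_g^2$. If $\lmin(H)>9n^{3/2}\uu$, the factorization runs to completion and $\norm{\Delta H}_F\le9n^{3/2}\uu$.
\end{theorem}

The next theorem is the main result. It defeats every pivoting strategy for Algorithm~\ref{alg:chol}, including one that tries all permutations.

\begin{theorem}[Breakdown in every pivot order]\label{thm:all}
There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and $n^{3/2}\uu\le c$, there is a symmetric floating-point matrix $A\in\mathbb R^{n\times n}$ with
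\[
0.9\le a_{ii}\le1.1,\qquad\norm A_2\le2,\qquad\lmin(A)\ge c\,n^{3/2}\uu,
\]
such that in RN arithmetic Algorithm~\ref{alg:chol} breaks down on $\Pi^\top A\Pi$ for every permutation $\Pi$.
\end{theorem}

Theorem~\ref{thm:all} identifies the exponent. The constants in our proof are too poor for it to apply to a format as short as double precision. For the usual pivot orders we have explicit examples that do apply there.

\begin{theorem}[Breakdown in the usual orders]\label{thm:explicit}
Consider Algorithm~\ref{alg:chol} in RN arithmetic.

(a) If $n$ is a multiple of $32$ and $n^2\uu\le1/10$, there is a positive definite floating-point matrix with $\lmin(H)\ge n^2\uu/100$ on which it breaks down, both without pivoting and with complete pivoting.

(b) If $n=6\cdot4^j+1$ with $j\ge2$, and $n^{3/2}\uu\le1/10$, there is a positive definite floating-point matrix with $n^{3/2}\uu\,\kappa_2(A)\le250$ on which it breaks down without pivoting.
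\end{theorem}

Table~\ref{tab} compares these results. For $n=10^6$ in double precision, \eqref{eq:dem} requires $\lmin(H)>1.1\cdot10^{-4}$. Theorem~\ref{thm:upper}(a) with $b=1$ and $t=15$ requires $9\cdot10^{-7}$.

\begin{table}[ht]
\centering
\caption{Comparison of the thresholds for $\lmin(H)$ in Algorithm~\ref{alg:chol}, under the assumptions of Theorems~\ref{thm:upper}--\ref{thm:explicit}}\label{tab}
\begin{tabular}{||l c c||}
\hline
Pivot order & Sufficient & Breakdown can occur at\\
\hline
Given order, or complete pivoting & $\approx n(n+1)\uu$ \cite{Demmel} & $n^2\uu/100$\\
Random order (probability $1-e^{-t}$) & $\approx(2\sqrt{1+t}\,n^{3/2}+4n)\uu$ & $\Omega(n^{3/2}\uu)$\\
Largest column norm & $9n^{3/2}\uu$ & $\Omega(n^{3/2}\uu)$\\
Best of all $n!$ orders & $9n^{3/2}\uu$ & $\Omega(n^{3/2}\uu)$\\
\hline
\end{tabular}
\end{table}

For Shifted CholeskyQR3, these results suggest Algorithm~\ref{alg:qr}. It uses Algorithm~\ref{alg:chol} for the factorizations. Its triangular solves and products accumulate their terms one at a time in increasing index order.

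\begin{algorithm}[H]
\caption{$[Q_2,R_4,\Pi]=\mbox{PermutedSCholeskyQR3}(X,s)$}\label{alg:qr}
\begin{algorithmic}[1]
\STATE $B_s=X^\top X+sI$,
\STATE draw a uniformly random permutation $\Pi$,
\STATE $R=\mbox{Cholesky}(\Pi^\top B_s\Pi)$, $\;Q=(X\Pi)R^{-1}$,
\STATE $[Q_1,R_1]=\mbox{CholeskyQR}(Q)$, $\;R_2=R_1R$,
\STATE $[Q_2,R_3]=\mbox{CholeskyQR}(Q_1)$, $\;R_4=R_3R_2$.
\end{algorithmic}
\end{algorithm}

Let $h\ge1$ be such that every computed Gram matrix is symmetric and satisfies
\begin{equation}\label{eq:h}
|\fl(Y^\top Y)-Y^\top Y|\le\gamma_h|Y|^\top|Y| .
\end{equation}
Every summation order allows $h=m$, and pairwise summation allows $h=1+\lceil\log_2m\rceil$ \cite[Chapters~3 and~4]{Higham}.

\begin{theorem}[The shift of Shifted CholeskyQR3 with column permutations]\label{thm:qr}
Let $m\ge n$.

(a) Let $t>0$ and $\omega=\big(h+3+\sqrt{(1+t)n}\big)n\uu\le1/200$. Suppose that
\[
4\omega[X]_g^2\le s\le5\omega[X]_g^2,\qquad\kappa_2(X)\le\frac1{20p\omega}.
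\]
Then with probability at least $1-e^{-t}$, Algorithm~\ref{alg:qr} runs to completion and
\[
\norm{Q_2^\top Q_2-I}_F\le7\omega,\qquad\norm{Q_2R_4-X\Pi}_F\le9n^{3/2}\uu\norm X_2 .
\]

(b) There are absolute constants $c>0$ and $n_0$ such that the following holds in RN arithmetic when $n\ge n_0$, $n^{3/2}\uu\le c$ and $h\le c\sqrt n$. For every floating-point $s\in[0,c\,n^{3/2}\uu]$, there is a floating-point $X$ of full rank with $\frac12\le[X]_g\le2$ for which line~3 breaks down for every $\Pi$.
\end{theorem}

Thus, in the range of part (b), the optimal shift based on columns is of order $n^{3/2}\uu[X]_g^2$. The permutation improves the order of the shift only when $h\ll n$, since otherwise the Gram term dominates.

\subsection{Outline and notations}
Section~\ref{sec:pre} collects rounding error bounds. Section~\ref{sec:schur} studies Schur complements in a random order. Section~\ref{sec:main} proves the four theorems, and Section~\ref{sec:disc} discusses their scope.

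We write $\one$ for a vector of ones, $J$ for a square matrix of ones, $\circ$ for the entrywise product and $\preceq$ for the positive semidefinite order. Vector norms are Euclidean. For an index set $K$, $M/K$ is the Schur complement of $M_{KK}$ in $M$. Subvectors and trailing matrices are padded with zeros when convenient.

\section{Preliminary lemmas of rounding error analysis}\label{sec:pre}
Let $A^{(l)}$ be the computed trailing matrix after $l$ block steps, with $A^{(0)}=A$. Let $R_{(l)}$ be the $l$-th computed block row, written $r_l^\top$ when $b=1$.

\begin{lemma}[Local errors of the factorization]\label{lem:local}
Every completed step satisfies
\begin{equation}\label{eq:local}
A^{(l-1)}+E_l=R_{(l)}^\top R_{(l)}+A^{(l)},\qquad
|E_l|\le\gamma_{b+1}|R_{(l)}|^\top|R_{(l)}|+\uu|A^{(l)}|.
\end{equation}
Consequently $A^{(l)}$ is the exact Schur complement of the eliminated indices in $A+E_1+\dots+E_l$.
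\end{lemma}
\begin{proof}
The first term of the bound covers the factorization of the leading block, the substitution and the product \cite[Theorems~10.3 and~8.5, Section~3.5]{Higham}. The second covers the subtraction, by \eqref{eq:model}. Summing the identities gives the last statement.
\end{proof}

The bound \eqref{eq:local} is preserved under symmetric diagonal scaling.

\begin{lemma}[Errors of a completed factorization]\label{lem:completed}
Let $n\uu\le1/100$, and suppose that Algorithm~\ref{alg:chol} runs to completion on a symmetric $A$. Put $e=\sum_l\norm{E_l}_F$. Then
\[
e\le4n\uu\norm A_F,\qquad\norm{r_l}^2\le\norm A_2+e,\qquad\norm{A^{(l)}}_2\le\norm A_2+2e .
\]
\end{lemma}
\begin{proof}
Any sum of distinct terms $r_ir_i^\top$ lies between $0$ and $R^\top R=A+\sum_iE_i$, and $A^{(l)}=\sum_{i>l}(r_ir_i^\top-E_i)$. This gives the last two bounds, and also $\norm{A^{(l)}}_F\le\norm A_F+2e$. Now \eqref{eq:local} yields $e\le n(\gamma_2+\uu)(\norm A_F+2e)$, which implies the first bound.
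\end{proof}

\begin{lemma}[Triangular solves and products]\label{lem:solve}
Let $n\uu\le1/100$, and let $R$ be upper triangular and nonsingular. The computed $Q=YR^{-1}$ and the computed product $UR$ satisfy
\[
\norm{QR-Y}_F\le1.3n\uu\norm Q_2\norm R_F,\qquad
\norm{\fl(UR)-UR}_F\le1.3n\uu\norm U_2\norm R_F .
\]
\end{lemma}
\begin{proof}
In column $j$ of the solve, the partial results are $a_0=Y_j$ and $a_l=a_{l-1}-Q_lr_{lj}+d_l$ for $l\le j$. Here $a_j=0$ accounts for the division, and $\norm{d_l}\le\uu\norm{a_l}+\uu\norm{Q_l}|r_{lj}|$. Put $e=\sum_l\norm{d_l}$. Since $a_l=\sum_{i>l}(Q_ir_{ij}-d_i)$, we have $\norm{a_l}\le\norm Q_2\norm{R_j}+e$. Hence
\[
e\le(n-1+\sqrt n)\uu\norm Q_2\norm{R_j}+n\uu e .
\]
Use $n-1+\sqrt n\le1.25n$ and sum the squares over $j$. For the product, the partial results are $\sum_{i\le l}(U_ir_{ij}+d_i)$, and the same estimate applies.
\end{proof}

The lower bounds use absorption, a familiar source of bias in long sums. If $a$ and $\hat\tau$ are floating-point numbers and $|\hat\tau|<\uu|a|/2$, then $\fl(a-\hat\tau)=a$ in RN arithmetic. We need a form of this fact that tolerates perturbations.

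\begin{lemma}[Robust absorption]\label{lem:absorb}
Let $a,\hat\tau$ be floating-point numbers and $e=\fl(a-\hat\tau)-(a-\hat\tau)$ in RN arithmetic. For real $a_0,\tau$,
\begin{align*}
|e-\tau|&\le3|\hat\tau-\tau|+\uu|a-a_0| &&\text{if }|\tau|\le\uu|a_0|/4,\\
|e|&\le3|\hat\tau-\tau|+\uu|a-a_0|+\uu|\tau| &&\text{if }a_0=0 .
\end{align*}
\end{lemma}
\begin{proof}
The second bound follows from $|e|\le\uu(|a|+|\hat\tau|)$. For the first, if $|\hat\tau|<\uu|a|/2$ then $e=\hat\tau$. Otherwise
\[
|\hat\tau-\tau|+\tfrac12\uu|a-a_0|\ge\tfrac12\uu|a_0|-|\tau|\ge|\tau| .
\]
Since $a$ is a floating-point number, $|e|\le|\hat\tau|$. Thus $|e-\tau|\le2|\tau|+|\hat\tau-\tau|$, and the bound follows.
\end{proof}

\section{Some properties of Schur complements}\label{sec:schur}
We use three standard facts. If $0\preceq M\preceq M'$, then $\norm M_F\le\norm{M'}_F$. If $0\prec M\preceq M'$, then $0\prec M/K\preceq M'/K$. Finally, let $M,M'$ be symmetric with $M_{KK},M'_{KK}$ nonsingular, and let $L$ be the complement of $K$. Then
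\begin{equation}\label{eq:schurdiff}
M/K-M'/K=T_{M'}^\top(M-M')T_M,\qquad T_M=\begin{bmatrix}-M_{KK}^{-1}M_{KL}\\I\end{bmatrix},
\end{equation}
because $MT_M$ vanishes on the rows in $K$ and equals $M/K$ on the others.

\begin{definition}[The definition of $\Phi$]
For a positive definite $H\in\mathbb R^{n\times n}$,
\[
\Phi(H)=\sum_{k=1}^{n-1}\norm{H/\{1,\dots,k\}}_F .
\]
\end{definition}

The terms of this sum are nonincreasing. In every order we have
\begin{equation}\label{eq:phi}
\Phi(H)\le n^{3/2}\norm H_2,\qquad\Phi(H)\le\tfrac12n^2\max_ih_{ii} .
\end{equation}
These two bounds lead to conditions of the forms \eqref{eq:wilk} and \eqref{eq:dem}. A random order combines the better factor of each.

\begin{lemma}[$\Phi$ in a random order]\label{lem:random}
Let $H$ be positive definite with $h_{ii}\le1$, and let $\Pi$ be uniformly random. Then $\Phi(\Pi^\top H\Pi)\le\sqrt{1+t}\,n^{3/2}$ with probability at least $1-e^{-t}$.
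\end{lemma}
\begin{proof}
For $0\le k<n$, let $S_k$ be the exact Schur complement after $k$ pivots. Let $a_k$ be its next pivot column and $Y_k=\norm{a_k}^2/n$. Eliminating this column lowers the trace by $\norm{a_k}^2$ divided by the pivot, and the pivot is at most $1$. Since $\tr H\le n$, we have $\sum_kY_k\le1$. Given the first $k$ pivots, $Y_k$ has mean
\[
m_k=\frac{\norm{S_k}_F^2}{n(n-k)} .
\]
On $[0,1]$ we have $e^{-y}\le1-y/2$, so the conditional mean of $e^{-Y_k}$ is at most $e^{-m_k/2}$. Therefore $\mathbb E\exp\sum_k(m_k/2-Y_k)\le1$. By Markov's inequality, $\sum_km_k\le2(1+t)$ with probability at least $1-e^{-t}$. On this event, Cauchy--Schwarz gives
\[
\Phi^2\le\Big(\sum_km_k\Big)\sum_{k=1}^{n-1}n(n-k)\le(1+t)n^3 .\qedhere
\]
\end{proof}

\begin{remark}
Tracking the expected decrease of the trace is the standard way to analyze randomly pivoted Cholesky as a low-rank approximation \cite{CETW}. Random elimination orders have also been used to control sampling errors in approximate factorizations of Laplacians \cite{KS}. Here these ideas control worst-case rounding errors.
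\end{remark}

\section{Theoretical analysis}\label{sec:main}
\subsection{Proof of Theorem~\ref{thm:upper}}
Bounding rounding errors through the trailing matrices goes back to Wilkinson \cite{Wilkinson}. The following version involves only exact Schur complements. This is why the errors may depend on the whole permutation.

\begin{lemma}[A condition that depends on the order]\label{lem:criterion}
Let $A=DHD$ be positive definite, where $D$ is any positive diagonal matrix. Put $\beta=\gamma_{b+1}\tr H+\uu\Phi(H)/b$. If $\lambda=\lmin(H)>2\beta$, the factorization with block size $b$ runs to completion, and $\norm{D^{-1}(R^\top R-A)D^{-1}}_F\le2\beta$.
\end{lemma}
\begin{proof}
Scale all matrices by $D^{-1}$. Consider a run that completes, and put $e=\sum_l\norm{E_l}_F$. If $e<\lambda$, then $0\prec H+E_1+\dots+E_l\preceq2H$ for every $l$. By Lemma~\ref{lem:local},
\[
0\preceq A^{(l)}\preceq2\,(H/\{1,\dots,lb\}),\qquad\sum_l\norm{R_{(l)}}_F^2\le2\tr H .
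\]
The terms of $\Phi$ are nonincreasing, so $\sum_{l\ge1}\norm{A^{(l)}}_F\le2\Phi(H)/b$. Then \eqref{eq:local} gives $e\le2\beta$. Thus no completed run has $e\in(2\beta,\lambda)$.

Now take any run and write its rounding factors as $1+\vartheta_i$, with $\vartheta_i=0$ for operations that it does not reach. Replace them by $1+\tau\vartheta_i$ for $\tau\in[0,1]$. These runs also satisfy \eqref{eq:model}. The set of $\tau$ for which the run completes is relatively open, $e$ is continuous on it, and $e=0$ at $\tau=0$. On the component containing $0$ we therefore have $e\le2\beta$ and $\lmin(R^\top R)\ge\lambda-2\beta$. So the pivots are bounded away from zero on this component. By continuity, applied to one pivot after another, they are positive at its endpoint too. Hence the component is $[0,1]$.
\end{proof}

Part (a) of Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:random} and~\ref{lem:criterion}.

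For part (b), scale by $D^{-1}$ again. Suppose that $k<n$ steps are complete and $\sum_{l\le k}\norm{E_l}_F\le9n^{3/2}\uu<\lmin(H)\le1$. For $l\le k$, the matrix $A^{(l)}$ is then positive definite with diagonal at most $2$. In particular step $k+1$ can be carried out.

Let $f_l$ be the pivot column of $A^{(l)}$ divided by the exact square root of the pivot. Then $f_lf_l^\top\preceq A^{(l)}$, and $r_{l+1}$ agrees with $f_l$ entrywise up to a factor between $(1+\uu)^{-2}$ and $(1+\uu)^2$. Both $\norm{r_{l+1}}^2$ and $\norm{A^{(l+1)}}_F$ are thus at most $1.01\norm{A^{(l)}}_F$. By \eqref{eq:local}, $\norm{E_{l+1}}_F\le3.1\uu\norm{A^{(l)}}_F$. The pivoting rule gives $\norm{A^{(l)}}_F^2\le4(n-l)\norm{f_l}^2$, while
\[
\sum_{l=0}^k\norm{f_l}^2\le(1+\uu)^4\Big(\sum_{l=1}^k\norm{r_l}^2+\tr A^{(k)}\Big)=(1+\uu)^4\tr\Big(H+\sum_{l\le k}E_l\Big)\le2.01n .
\]
By Cauchy--Schwarz, $\sum_{l\le k+1}\norm{E_l}_F\le3.1\uu\cdot2n\sqrt{2.01n}\le9n^{3/2}\uu$. Induction on $k$ completes the proof.\qed

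\begin{remark}
If the distribution of a random matrix $A$ is invariant under symmetric permutations, its given order is already random, and part (a) applies without permuting. Kernel matrices of independent, identically distributed points have this property.
\end{remark}

\subsection{General settings for Theorem~\ref{thm:all}}
A matrix with a few harmful pivots cannot prove Theorem~\ref{thm:all}, because those pivots could be postponed. We make almost every pivot harmful. The indices are split into many weakly coupled groups. A pivot in one group sends a tiny update to each of the others. Half of the entries there are large enough to absorb it, and the resulting error has a negative quadratic form on the nearly null vector.

Fix $\eps=10^{-8}$ and $G=1/\eps$. Fix also a constant $\delta>0$ that is sufficiently small in terms of $\eps$. Let $d$ be a power of two, and put
\[
n=Gd,\qquad\theta=n^{3/2}\uu .
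\]
The letter $C$ denotes numerical constants independent of $\eps$, $G$ and $\delta$. Constants in $O(\cdot)$ may depend on these three parameters, but not on $d$, $\uu$ or the pivot order. The symbol $o(\cdot)$ refers to $d\to\infty$ and $\theta\to0$. We always assume that $d$ is large enough and $\theta$ is small enough.

In $\mathbb R^d$ let $v=\one/\sqrt d$ and $P=I-vv^\top$. Let $y$ equal $1$ on the first half of the indices and $-1$ on the second. With a $(d/2)\times(d/2)$ matrix $Z_0$ of signs, to be chosen in Lemma~\ref{lem:chain}, put
\[
Z=\frac1{\sqrt d}\begin{bmatrix}0&Z_0\\Z_0^\top&0\end{bmatrix},\qquad N=I+\delta Z,\qquad W=PNP .
\]
Let $\mathcal M$ be the $0$--$1$ pattern of $Z$. Define the scalars
\[
\eta^2=\frac{\delta\uu}{100\sqrt d},\qquad\rho=\eta^2d,\qquad\nu=\theta^{3/4},\qquad\mu=\frac{n\rho}{5000} .
\]
Note that $n\rho=\delta\theta/(100\sqrt G)$ is a constant multiple of $\theta$, and that $\uu=o(\rho)$. With $z=\one/\sqrt n\in\mathbb R^n$, our matrix is
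\begin{equation}\label{eq:A0}
A^\circ=I_G\otimes W+F_y+\nu\big(I_G-\tfrac1GJ\big)\otimes vv^\top+\mu zz^\top,\qquad F_y=\eta(J-I_G)\otimes yy^\top .
\end{equation}
Its $G$ diagonal blocks define the \emph{groups}.

Put $\PP=I_G\otimes P$. Since $y\perp v$, we have $F_y=\PP F_y\PP$, and $\norm{F_y}_F\le\eta n=O(\sqrt\theta)$. We shall have $\norm Z_2\le C$. Then the eigenvalues of $A^\circ$ on the range of $\PP$ lie in $[0.95,1.05]$. The others are $\nu$, with multiplicity $G-1$, and $\mu$, with eigenvector $z$. In particular
\begin{equation}\label{eq:lowerA}
A^\circ\succeq\tfrac12\PP+\nu(I-zz^\top).
\end{equation}
The scale $\nu$ satisfies $\theta\ll\nu\ll\sqrt\theta$. It keeps the last pivot of a group away from the level of the rounding errors, without disturbing the coupling $F_y$.

\subsection{Some lemmas for proving Theorem~\ref{thm:all}}
The two lemmas here concern exact elimination inside one group. Given an order of its indices, $K_l$ denotes the set of indices preceding $l$. Let $f_l$ be the vector supported on $K_l\cup\{l\}$, with $l$-th entry $1$, for which $Nf_l$ vanishes on $K_l$.

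\begin{lemma}[A bound for all orders at once]\label{lem:chain}
The signs can be chosen so that $\norm Z_2\le C$ and, for every order and both $a\in\{y,\one\}$,
\[
\sum_l|f_l^\top a-a_l|\le C\delta d .
\]
\end{lemma}
\begin{proof}
Take independent uniform signs. With probability tending to one, $\norm Z_2\le C$ \cite[Theorem~4.4.5]{Vershynin}, and then $N\succeq I/2$. For a set $K$ let $q_K=N_{KK}^{-1}a_K$, with $q_K=0$ if $N_{KK}$ is singular. This vector depends only on $Z_{KK}$. We have $f_l^\top a-a_l=-\delta(Zq_{K_l})_l$.

For $0\le j\le\log_2d$, cut the order into $2^j$ consecutive intervals of equal length. Let $K_l^j$ be the union of the intervals preceding the one that contains $l$. Then
\[
q_{K_l}=\sum_{j\ge1}\Delta_l^j,\qquad\Delta_l^j=q_{K_l^j}-q_{K_l^{j-1}} .
\]
The vectors $\Delta_l^j$ depend on the order only through the ordered partition at level $j$. There are at most $2^{jd}$ such partitions.

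Fix one partition and put $\zeta_l=\sqrt d\,(Z\Delta_l^j)_l/\norm{\Delta_l^j}$, with $0/0=0$. Run through the indices in an order compatible with the partition, and at index $l$ reveal the entries of $Z$ joining $l$ to earlier indices. The vector $\Delta_l^j$ is already known at that time, and it is supported on earlier indices. Conditionally, $\zeta_l$ is therefore a combination of independent signs whose coefficient vector has norm at most one. The conditional mean of $e^{\zeta_l^2/4}$ is then at most $\sqrt2$, so
\[
\Pr\Big(\sum_l\zeta_l^2>8jd\Big)\le2^{d/2}e^{-2jd}.
\]
The sum of these probabilities over both vectors $a$, all levels and all partitions tends to zero. Fix signs with $\norm Z_2\le C$ for which none of these events occurs.

In the inner product defined by $N$, the vector $q_K$ is the orthogonal projection of $N^{-1}a$ onto the vectors supported on $K$. So the increments $\Delta^j$ belonging to different intervals are $N$-orthogonal. Their squared Euclidean norms sum to at most $2a^\top N^{-1}a\le4d$. Each is shared by $d/2^j$ indices, which gives $\sum_l\norm{\Delta_l^j}^2\le4d^2/2^j$. By Cauchy--Schwarz,
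\[
\sum_l|(Z\Delta_l^j)_l|\le d\sqrt{32j/2^j}.
\]
These bounds are summable over $j$.
\end{proof}

\begin{remark}
The dyadic decomposition is that of the Rademacher--Menshov inequality. Counting partitions level by level, as in chaining arguments, avoids the logarithmic loss of a direct union bound over $d!$ orders.
\end{remark}

If $|K|\le(1-\eps)d$, then $P_{KK}\succeq\eps I$ and $W_{KK}\succeq\frac\eps2I$. For such $K$ define
\[
\Gamma_Ka=a-Wq,\qquad q=W_{KK}^{-1}a_K .
\]
The vector $\Gamma_Ka$ vanishes on $K$. The map $\Gamma_K$ fixes every vector that vanishes on $K$, it annihilates $Wq$ whenever $q$ is supported on $K$, and $\norm{\Gamma_K}_2\le C/\eps$. Let $\bar y_K$ be the mean of $y$ outside $K$. Let $\tilde y_K$ equal $y-\bar y_K\one$ outside $K$ and zero on $K$. Its entries are at most $2$ in magnitude, and $\norm{\tilde y_K}\le\sqrt d$.

\begin{lemma}[The coupling vector after elimination]\label{lem:group}
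For $|K|\le(1-\eps)d$ we have $\norm{\Gamma_Ky-\tilde y_K}\le C\delta\sqrt d/\eps^2$. Moreover, in every order,
\[
\sum_{l:\ |K_l|\le(1-\eps)d}\big|(\Gamma_{K_l}y-\tilde y_{K_l})_l\big|\le C\delta d/\eps^2 .
\]
\end{lemma}
\begin{proof}
Let $q=W_{KK}^{-1}y_K$ and $q^0=P_{KK}^{-1}y_K$. The vector $y-Pq^0$ has zero sum, vanishes on $K$, and equals $y+(v^\top q^0)v$ elsewhere. Hence it is $\tilde y_K$, and $v^\top q^0=-\sqrt d\,\bar y_K$. Since $\norm{W-P}_2\le C\delta$,
\[
\norm q\le2\sqrt d/\eps,\qquad\norm{q-q^0}\le C\delta\sqrt d/\eps^2 .
\]
The first claim follows.

Expanding $W=PNP$ gives
\[
(N-W)q=\big(v^\top q+\delta v^\top Zq-\delta(v^\top Zv)v^\top q\big)v+\delta(v^\top q)Zv=\alpha\one+\alpha'Zv,
\]
where $|\alpha+\bar y_K|\le C\delta/\eps^2$ and $|\alpha'|\le2\delta\sqrt d/\eps$. Take $K=K_l$. Since $\Gamma_Ky$ vanishes on $K$ and $f_l^\top Nq=0$,
\[
(\Gamma_Ky)_l=f_l^\top\Gamma_Ky=f_l^\top y+\alpha f_l^\top\one+\alpha'f_l^\top Zv .
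\]
Its distance from $(\tilde y_K)_l=y_l-\bar y_K$ is at most
\[
|f_l^\top y-y_l|+2|f_l^\top\one-1|+C\delta/\eps^2+(2\delta\sqrt d/\eps)\,|f_l^\top Zv| .
\]
The vectors $f_l$ are $N$-orthogonal with $f_l^\top Nf_l\le1$, so the matrix having them as columns has norm at most $\sqrt2$. Thus $\sum_l|f_l^\top Zv|\le C\sqrt d$. Lemma~\ref{lem:chain} bounds the sums of the first two terms.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}
We prove a statement that is stable under perturbation, since Theorem~\ref{thm:qr} needs it.

\begin{lemma}[Breakdown near $A^\circ$]\label{lem:near}
Let $A$ be a symmetric floating-point matrix with $\norm{A-A^\circ}_F\le\mu/2$. In RN arithmetic, Algorithm~\ref{alg:chol} breaks down on $A$ in every pivot order.
\end{lemma}
\begin{proof}
Suppose that it completes in some order. We keep the original labels and name each step by its pivot index $l$. Now $K_l$ is the set of all earlier pivots, and $K_{l,g}$ is its part in group $g$. Put $E=\sum_lE_l$ and $\tilde A=A+E=\sum_lr_lr_l^\top$. We have $z^\top\tilde Az>0$ and $z^\top Az\le\frac32\mu$. It therefore suffices to show that
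\begin{equation}\label{eq:goal}
z^\top Ez\le-n\rho/2500=-2\mu .
\end{equation}

By Lemma~\ref{lem:completed}, $\sum_l\norm{E_l}_F\le8\theta$. Also $\norm{r_l}^2\le3$, and every computed trailing matrix has spectral norm at most $3$. Hence $\norm{E_l}_F\le10\uu\sqrt n$. Put $\xi=\eps\delta/(2000\sqrt G)$ and call the first $\lfloor(1-\xi)n\rfloor$ steps \emph{early}. The remaining steps contribute at most $20\xi\theta=\eps n\rho$ to $z^\top Ez$.

\medskip\noindent\emph{Step 1: the entries being updated.}
A computed trailing matrix equals $(A^\circ+E')/K$, where $K$ is the eliminated set and $\norm{E'}_F\le9\theta$. Put $\mathbf N=I_G\otimes N$. The range of $A^\circ-\mathbf N$ lies in the span of the copies of $v$, $Zv$ and $y$ in the groups, so its rank is at most $3G$. By \eqref{eq:schurdiff}, the matrix $(A^\circ+E')/K-(\mathbf N+E')/K$ has rank at most $3G$. Its spectral norm is at most $5$, so its Frobenius norm is $O(1)$. Since $\mathbf N$ is well conditioned, \eqref{eq:schurdiff} also gives $\norm{(\mathbf N+E')/K-\mathbf N/K}_F=O(\theta)$.

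The matrix $\mathbf N/K$ is block diagonal. Each block differs from the corresponding submatrix of $I+\delta Z$ by at most $C\delta^2$ in the spectral norm. Thus every computed trailing matrix has two properties:
\begin{enumerate}
\item[(i)] its entries between different groups have Frobenius norm $O(1)$;
\item[(ii)] within each group, its off-diagonal part differs from the corresponding submatrix of $\delta Z$ by at most $C\delta^2\sqrt d$ in the Frobenius norm.
\end{enumerate}

Let $E_{l,g}$ contain the rounding errors of the subtractions at step $l$ in the off-diagonal entries within group $g$. All other errors of step $l$ contribute $O(\uu)$ to $z^\top E_lz$. For the square root, divisions and products this follows from $\norm{r_l}^2\le3$. For subtractions on the diagonal it follows from the spectral norm bound, and for those between groups it follows from (i). Using (ii) and $\norm Z_F=\sqrt{d/2}$, we obtain
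\begin{equation}\label{eq:split}
z^\top E_lz=\frac1G\sum_gv^\top E_{l,g}v+O(\uu),\qquad\norm{E_{l,g}}_F\le\delta\uu\sqrt d=100\rho .
\end{equation}
The terms $O(\uu)$ add up to at most $\eps n\rho$.

Call a group \emph{open} at step $l$ if at least $\eps d$ of its indices remain after that step. A step is \emph{good} if it is early and its own group is open. A pair $(l,g)$ is \emph{good} if $l$ is good and $g$ is an open group not containing $l$. At most $2\eps n$ early steps are not good. The pairs with $l$ in $g$ form a fraction $1/G=\eps$ of all pairs. If $g$ is not open, the part of $v$ on its remaining indices has squared norm below $\eps$, so $|v^\top E_{l,g}v|\le100\eps\rho$. Therefore
\begin{equation}\label{eq:reduce}
z^\top Ez\le\frac1G\sum_{(l,g)\text{ good}}v^\top E_{l,g}v+402\eps n\rho .
\end{equation}

\medskip\noindent\emph{Step 2: the updates.}
For a good step $l$ with group $g(l)$, put $\varphi_l=(\tilde y_{K_{l,g(l)}})_l$, so that $|\varphi_l|\le2$. For a good pair, let $r_{l,g}$ be the part of $r_l$ in group $g$, and put $\bar r_{l,g}=\eta\varphi_l\tilde y_{K_{l,g}}$. We claim that
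\begin{equation}\label{eq:rows}
\sum_{(l,g)\text{ good}}\norm{r_{l,g}-\bar r_{l,g}}\le\eps^2nG\sqrt\rho .
\end{equation}
In this step, sums over $l$ run over good steps. Write
\[
\tilde A=I_G\otimes W+F,\qquad F=F_y+F',\qquad\norm{F'}_F=O(\nu).
\]

Let $x_l^0$ be supported on $K_{l,g(l)}\cup\{l\}$, with $l$-th entry $1$, such that $Wx_l^0$ vanishes on $K_{l,g(l)}$. We regard it as a vector in its group or in $\mathbb R^n$. It minimizes $x^\top Wx$ among vectors with this support and $l$-th entry. The corresponding minimum for $P$ is $1-1/(d-|K_{l,g(l)}|)$, and $(1-C\delta)P\preceq W\preceq(1+C\delta)P$. So $|x_l^{0\top}Wx_l^0-1|\le C\delta$. Within a group the vectors $x_l^0$ are $W$-orthogonal, and they are supported on a common set on which $W\succeq\frac\eps2I$. Hence the matrix with columns $x_l^0$ has spectral norm $O(1)$.

Let $x_l=x_l^0+w_l$, where $w_l$ is supported on $K_l$ and $\tilde Ax_l$ vanishes on $K_l$. The computed factor is the exact Cholesky factor of $\tilde A$, so
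\[
r_l=\tilde Ax_l/\sqrt{\pi_l},\qquad\pi_l=x_l^\top\tilde Ax_l=x_l^{0\top}\tilde Ax_l^0-w_l^\top\tilde Aw_l .
\]
Since $l$ is early, $(z^\top w_l)^2\le(1-\xi)\norm{w_l}^2$. We also have $\norm{\tilde A-A^\circ}_2\le9\theta\le\xi\nu/2$. With \eqref{eq:lowerA}, this gives
\[
\tfrac12\norm{\PP w_l}^2+\tfrac12\xi\nu\norm{w_l}^2\le w_l^\top\tilde Aw_l=-w_l^\top Fx_l^0\le\norm{\PP w_l}\,\norm{F_yx_l^0}+\norm{w_l}\,\norm{F'x_l^0}.
\]
Thus $w_l^\top\tilde Aw_l=O(\norm{F_yx_l^0}^2+\norm{F'x_l^0}^2/\nu)$. Summing over $l$ yields
\[
\sum_lw_l^\top\tilde Aw_l=O\big(\norm{F_y}_F^2+\norm{F'}_F^2/\nu\big)=O(\nu).
\]
It follows that $|\pi_l-1|\le C\delta$, that $\sum_l\norm{\PP w_l}^2=O(\nu)$ and that $\sum_l\norm{w_l}^2=O(1)$. The matrix with columns $x_l$ therefore has spectral norm $O(1)$ too. By Cauchy--Schwarz and $\nu=o(\sqrt\theta)$,
\begin{equation}\label{eq:small}
\sum_l\sqrt n\,\norm{\PP w_l}=o(n),\qquad\sum_l\norm{F'x_l}=O(\sqrt n\,\nu)=o(n\sqrt\rho).
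\end{equation}

Consider a good pair $(l,g)$. In group $g$, the vector $x_l$ is supported on $K_{l,g}$ and $\tilde Ax_l$ vanishes on $K_{l,g}$. The properties of $\Gamma$ give
\[
(\tilde Ax_l)_g=\Gamma_{K_{l,g}}(Fx_l)_g .
\]
By \eqref{eq:A0}, $(F_yx_l)_g=\eta(y^\top x_l^0+\vartheta)y$ with $|\vartheta|\le\sqrt n\,\norm{\PP w_l}$. The first part of Lemma~\ref{lem:group} now shows that
\[
\norm{r_{l,g}-\bar r_{l,g}}\le C\sqrt\rho\,\Big(|y^\top x_l^0-\varphi_l|+\sqrt n\,\norm{\PP w_l}+\delta/\eps^2\Big)+O(\norm{F'x_l}).
\]
The definition of $x_l^0$ gives $y^\top x_l^0=(\Gamma_{K_{l,g(l)}}y)_l$. So the second part of Lemma~\ref{lem:group}, applied in every group, gives $\sum_l|y^\top x_l^0-\varphi_l|\le C\delta n/\eps^2$. Together with \eqref{eq:small}, the sum over $l$ for each $g$ is at most $(C\delta/\eps^2+o(1))n\sqrt\rho$. This proves \eqref{eq:rows} when $\delta$ is small enough.

\medskip\noindent\emph{Step 3: absorption.}
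For a good pair put $T_{l,g}=\bar r_{l,g}\bar r_{l,g}^\top$. Then $\norm{T_{l,g}}_F\le4\rho$, and its entries are at most $16\eta^2\le\frac\uu4\cdot\frac\delta{\sqrt d}$ in magnitude. By \eqref{eq:rows}, all but $\eps nG$ good pairs satisfy $\norm{r_{l,g}-\bar r_{l,g}}\le\eps\sqrt\rho$. For these pairs the rounded products satisfy $\norm{\fl(r_{l,g}r_{l,g}^\top)-T_{l,g}}_F\le5\eps\rho$. Apply Lemma~\ref{lem:absorb} to each off-diagonal entry, with $a_0=\delta Z_{ij}$, and use (ii). This gives
\[
\norm{E_{l,g}-\mathcal M\circ T_{l,g}}_F\le15\eps\rho+C\delta^2\uu\sqrt d+4\uu\rho\le16\eps\rho .
\]
For the other good pairs, \eqref{eq:split} bounds the same quantity by $104\rho$. Hence \eqref{eq:reduce} becomes
\begin{equation}\label{eq:ideal}
z^\top Ez\le\frac1G\sum_{(l,g)\text{ good}}v^\top(\mathcal M\circ T_{l,g})v+522\eps n\rho .
\end{equation}

\medskip\noindent\emph{Step 4: the sign of the error.}
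Suppose that $n_+$ and $n_-$ indices remain in the two halves of group $g$. On these halves $\tilde y_{K_{l,g}}$ takes the values $2n_-/(n_++n_-)$ and $-2n_+/(n_++n_-)$. Therefore
\[
v^\top(\mathcal M\circ T_{l,g})v=-2\rho\,\varphi_l^2\Big(\frac{2n_+n_-}{(n_++n_-)d}\Big)^2\le0 .
\]
If $l$ is among the first $d/4$ pivots of its own group, then $|\varphi_l|\ge2/3$. If $g$ has lost at most $d/4$ indices, then $n_\pm\ge d/4$ and the fraction in parentheses is at least $1/4$. When both hold, the term is at most $-\rho/18$.

Among the first $n/8$ steps, at least $n/32$ are among the first $d/4$ pivots of their groups. During these steps, fewer than $G/2$ groups lose more than $d/4$ indices. Excluding the group of $l$ leaves at least $G/4$ choices of $g$. So at least $nG/128$ good pairs have a term at most $-\rho/18$. By \eqref{eq:ideal},
\[
z^\top Ez\le-\frac{n\rho}{2304}+522\eps n\rho\le-\frac{n\rho}{2500},
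\]
which is \eqref{eq:goal}.
\end{proof}

To deduce Theorem~\ref{thm:all} for $n=Gd$, round $A^\circ$ entrywise. The rounding error is at most $2\uu\sqrt n\le\mu/2$ in the Frobenius norm, so Lemma~\ref{lem:near} applies. The rounded matrix has smallest eigenvalue at least $\mu/2$, a constant multiple of $n^{3/2}\uu$. It is within $0.05+o(1)$ of $\PP$ in the spectral norm, which gives the bounds on its norm and diagonal.

For general $n$, choose a power of two $d$ with $n/2<Gd\le n$, and take the direct sum with an identity matrix. Pivots in the identity block leave the other block unchanged.\qed

\subsection{Proof of Theorem~\ref{thm:explicit}}
(a) Let $n=16d$ with $d$ even, and put $k=15d$. Let $y\in\{\pm1\}^d$ have zero sum, and let $\eta$ be a floating-point number with $1.1\uu\le\eta^2\le1.2\uu$. The matrix
\[
A=\begin{bmatrix}4I_k&2\eta\one\one^\top\\2\eta\one\one^\top&\frac32yy^\top+23d^2\uu I_d\end{bmatrix}
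\]
has floating-point entries, and $d^2\uu\le1/2560$. The exact Schur complement of its first block is $\frac32yy^\top+23d^2\uu I-k\eta^2J\succeq5d^2\uu I$. After the first block is scaled to $I_k$, the inverse of the block triangular elimination matrix has norm at most $1+\eta\sqrt{kd}\le1.09$. The last $d$ diagonal entries are at most $1.51$. Hence
\[
\lmin(H)\ge\frac{5d^2\uu}{1.09^2\cdot1.51}\ge\frac{n^2\uu}{100}.
\]

With no pivoting or with complete pivoting, the first $k$ indices are eliminated first. Each of these steps subtracts $\fl(\eta^2)\in(\uu,2\uu)$ from every entry of the last block. These entries stay between $1.4$ and $1.6$ in magnitude, where the spacing is $2\uu$. So each step lowers them by exactly $2\uu$. The computed trailing matrix is
\[
T=\tfrac32yy^\top+23d^2\uu I-2k\uu J .
\]
It has the eigenvalue $-7d^2\uu$, and $\norm T_F\le1.52d$. If the remaining steps completed, Lemma~\ref{lem:completed} would give a positive definite matrix within $6.08d^2\uu$ of $T$. This is impossible.

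(b) Let $d=4^j$, $k=4d$ and $v=\one/\sqrt d$. The matrix $\Omega=(\frac12J-I_4)^{\otimes j}$ is symmetric and orthogonal, has entries $\pm1/\sqrt d$, and satisfies $\Omega v=v$. Let $\eta$ be the power of two with $\eta^2\in\{\uu/(8\sqrt d),\uu/(4\sqrt d)\}$. Put $w=\eta(\one^\top,\one^\top,0)^\top\in\mathbb R^{2d+1}$ and
\[
T=\begin{bmatrix}I&\Omega&0\\\Omega&2I&-v\\0&-v^\top&1\end{bmatrix},\qquad
A=\begin{bmatrix}I_k&\one w^\top\\w\one^\top&T+k\eta^2\diag(J-I,J-I,0)\end{bmatrix}.
\]
In the first $k$ steps, the diagonal entries and the entries of $\Omega$ absorb the updates $\eta^2$. The entries $k\eta^2$ decrease exactly to zero. So the computed trailing matrix is $T$. The next $2d$ steps are exact and have unit pivots, and the last pivot is zero.

Put $\tau=kd\eta^2$, so that $n^{3/2}\uu/30\le\tau\le0.007$. Let $S$ be the exact Schur complement of $I_k$ in $A$. On the invariant subspace spanned by $(v,0,0)$, $(0,v,0)$ and $(0,0,1)$, it acts as
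\[
\begin{bmatrix}1&1-\tau&0\\1-\tau&2&-1\\0&-1&1\end{bmatrix}-\frac\tau d\diag(1,1,0).
\]
The eigenvalues of the first matrix are $1$ and the roots of $\lambda^2-3\lambda+2\tau-\tau^2$. The smaller root is at least $(2\tau-\tau^2)/3$. On the orthogonal complement, the eigenvalues of $S$ are $(3\pm\sqrt5)/2-\tau/d$. Since $d\ge16$, all eigenvalues of $S$ lie in $[0.6\tau,3]$. The block elimination matrix and its inverse have norm at most $1+\sqrt{2\tau}\le1.12$. Hence $A$ is positive definite and
\[
\kappa_2(A)\le1.12^4\cdot5/\tau\le250/(n^{3/2}\uu).
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:qr}}
(a) All estimates are homogeneous, so let $[X]_g=1$. Then $\sigma_n(X)\ge20\omega$. By \eqref{eq:h}, $B_s=X^\top X+sI+E_A$ with $\norm{E_A}_F\le1.04(h+1)n\uu$. So $B_s$ is positive definite, and its diagonal is at most $1.04$.

By Lemma~\ref{lem:random}, with probability at least $1-e^{-t}$ we have $\Phi(\Pi^\top B_s\Pi)\le1.04\sqrt{1+t}\,n^{3/2}$. Assume this. The quantity $\beta$ of Lemma~\ref{lem:criterion}, with $D=I$, then satisfies $\norm{E_A}_F+2\beta\le2.1\omega<s$. Hence the first factorization completes. With $Y=X\Pi$,
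\[
Y^\top Y+1.9\omega I\preceq R^\top R\preceq Y^\top Y+7.1\omega I .
\]
In particular $\norm{YR^{-1}}_2\le1$, $[R]_g\le1.02$ and $\norm R_2\le1.02\norm X_2$.

By Lemma~\ref{lem:solve}, $QR=Y+\Delta$ with $\norm\Delta_F\le1.33n^{3/2}\uu\norm Q_2$. Thus $\norm Q_2\le1+1.33\omega\norm Q_2/\sqrt{1.9\omega}$. This gives $\norm Q_2\le1.1$ and $\norm\Delta_F\le1.5n^{3/2}\uu\le1.5\omega$. For every vector $x$,
\[
\norm{QRx}\ge0.925\norm{Yx},\qquad\norm{Rx}^2\le(1+0.018/\omega)\norm{Yx}^2 .
\]
Consequently $\omega\,\kappa_2(Q)^2\le(1.1/0.925)^2(\omega+0.018)\le1/30$.

Next consider an unshifted pass on any matrix $Y$ with $\norm Y_2=1$ and $\omega\kappa^2\le1/30$, where $\kappa=\kappa_2(Y)$. Call its outputs $Y'$ and $U$. By Lemma~\ref{lem:criterion} and the first bound in \eqref{eq:phi}, it completes with $\norm{U^\top U-Y^\top Y}_F\le2.1\omega$. Since $2.1\omega\kappa^2\le0.07$, the singular values of $YU^{-1}$ lie in $[0.966,1.037]$, and $\norm{U^{-1}}_2\le1.037\kappa$. Lemma~\ref{lem:solve} gives
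\[
\norm{Y'-YU^{-1}}_F\le1.38\omega\kappa\norm{Y'}_2\le0.018\norm{Y'}_2 .
\]
Hence $\norm{Y'}_2\le1.06$ and $\kappa_2(Y')\le1.12$, and
\[
\norm{Y'^\top Y'-I}_F\le2.26\omega\kappa^2+3.1\omega\kappa .
\]
Apply this to $Q$, and then to $Q_1$ with $\kappa\le1.12$. Both passes complete, and $\norm{Q_2^\top Q_2-I}_F\le7\omega$.

In each of the last two passes, the input $Y$ and the output $Y'$ have norm at most $1.1$, and $\norm U_2\le1.11$. If $V$ is the triangular factor accumulated so far, Lemma~\ref{lem:solve} gives
\[
\norm{Y'\fl(UV)-YV}_F\le3.2n^{3/2}\uu\norm V_2,\qquad\norm{\fl(UV)}_2\le1.12\norm V_2 .
\]
The residual is therefore at most $(1.5+3.2\cdot1.02\cdot2.12)n^{3/2}\uu\norm X_2\le9n^{3/2}\uu\norm X_2$.

(b) Take $A^\circ$ from \eqref{eq:A0}, of order $Gd\in(n/2,n]$, and take $c$ so small that $s\le\mu/2$. Round $(A^\circ-sI)^{1/2}\oplus I$ entrywise and append $m-n$ zero rows to obtain $X$. Then $\frac12\le[X]_g\le2$ and $\sigma_n(X)\ge\sqrt{\mu/2}-2\uu\sqrt n>0$. By \eqref{eq:h}, the computed $B_s$ is block diagonal. Its first block is within $Chn\uu$ of $A^\circ$ in the Frobenius norm. This distance is at most $\mu/2$ if $h\le c\sqrt n$ with $c$ small enough, and Lemma~\ref{lem:near} applies.\qed

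\section{Discussions and conclusions}\label{sec:disc}
For unblocked Cholesky factorization, pivoting lowers the worst-case breakdown threshold by a factor of order $\sqrt n$ relative to the diagonal, and by no more. Relative to the spectral norm it gains only a constant. Complete pivoting misses this gain, while a random permutation obtains it without inspecting the matrix. The resulting normwise bound has the order that probabilistic rounding error analysis predicts \cite{HighamMary}, but it holds for arbitrary errors satisfying \eqref{eq:model}. For Shifted CholeskyQR3 it replaces the term $n(n+1)$ of \eqref{eq:fgq} by a multiple of $n^{3/2}$, at the price of factoring $X\Pi$ instead of $X$.

The lower bounds concern Algorithm~\ref{alg:chol}. Blocking, pairwise inner products and extended accumulation change the rounding errors and can give smaller bounds. For the blocked version, Lemma~\ref{lem:criterion} gives a threshold of order $(b+n/b)n\uu$ in any order. Theorem~\ref{thm:upper} improves it to order $(b+\sqrt n/b)n\uu$ in a random order, which is $n^{5/4}\uu$ for $b\approx n^{1/4}$. We do not know whether this is sharp in RN arithmetic. It also remains open to find an example for Theorem~\ref{thm:all} of moderate size in double precision.

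\end{document}
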